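# How Much Memory Does a Smooth L2 Fee Need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Layer 2 (L2) chain can recover its posting costs by setting fees from the balance of a vault. Pavloff and Oshitani showed that, at mean squared vault error $X$, the least mean squared fee change has order $X^{-3}$, while proportional feedback gives order $X^{-2}$. Their optimal rule stores a real number, the previous fee. We determine how much of this gain survives when a rule reads the balance exactly but has only $m$ internal states. We assume fixed demand and i.i.d. costs with a known log-concave density, and let $X$ grow.

For every fixed $m$, the least fee movement is $\Theta\big(X^{-2}(\log X)^{-(m-1)}\big)$. No stateless fee curve beats proportional feedback by more than a constant factor, yet one bit gains a logarithm. The exponent of $X$ changes from $-2$ to $-5/2$ as $m$ passes order $\log X$, and stays there for subpolynomial $m$. For $m=X^\alpha$ with $0<\alpha\le1$, the least movement is $\Theta(X^{-5/2}m^{-1/2})$. Thus $\log_2X-O(1)$ bits are necessary and sufficient to come within a constant factor of the unrestricted optimum. The lower bounds also cover arbitrary causal switching among $m$ fee curves.

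## 1 Introduction

The smoothest optimal fee rule tabulated by Pavloff and Oshitani [1] has normalized tracking error $335$ and fee movement $1.1\times10^{-8}$. A proportional rule with the same tracking error has about $200$ times as much movement. Both rules read the same *vault*, an account that receives user fees and pays Layer 1 (L1) posting costs. The optimal rule also remembers the fee it last charged.

This comparison suggests that memory makes fees smooth, but it does not show that memory is needed. The proportional rule is only one stateless rule, and a curved or kinked schedule might do better. A designer could also keep a few schedules, such as a normal one and a recovery one, and switch between them. The optimality theorem of [1] allows any of these designs to be almost optimal.

A small amount of state does help. For example, give the rule a low mode and a high mode. In the low mode, the fee climbs a ramp that steepens as the shortfall approaches a threshold. At the threshold the mode flips, and the fee stays high until the balance nears an opposite threshold. A stateless rule would travel up and down the ramp whenever the balance fluctuates there. The two-mode rule leaves the ramp on first reaching its top, so it spends little time on the steep part.

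We measure tracking by the *integral squared error* (ISE) and fee movement by the *quadratic variation* (QV), as in [1]. For fixed demand, i.i.d. log-concave costs, and a large ISE budget $X$, we answer three questions.

- **Can a better fee curve replace memory?** No. Every stateless rule has QV of order at least $X^{-2}$, which proportional feedback attains (Section 4.2).
- **What is a small memory worth?** For fixed $m$, each additional state divides the least QV by order $\log X$. The exponent of $X$ first changes at order $\log X$ states, or about $\log\log X$ bits (Sections 4.1 and 4.3).
- **How far can the optimal rule be compressed?** To $\log X-O(1)$ bits, if only a constant factor may be lost. With $X^{o(1)}$ states, QV exceeds the optimum by a factor of at least $X^{1/2-o(1)}$ (Section 4.1).

Sections 2 and 3 cover earlier work and the model. Section 4 states the results and explains the arguments, and Section 5 discusses their scope. The appendices contain the full proofs.

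## 2 Related Work

**Optimal Control and L2 Pricing.** Crapis et al. [2] derive linear-quadratic fee policies for block utilization, and Wang et al. [3] combine L2 pricing with posting decisions. Our starting point is [1], from which we take the vault model, both metrics, and the unrestricted frontier. That frontier gives the lower bound $\Omega(X^{-3})$ for every memory size. We know of no stronger earlier bound for finite-state rules, even for nonlinear stateless ones, and of no earlier finite-state construction improving on order $X^{-2}$.

**Decisions with Finite Memory.** Hellman and Cover [4] and Leighton and Rivest [5] study testing and estimation by finite automata. Fox and Tishby [6] limit the information rate of a linear-quadratic controller. Our controller has free access to the exact accumulated error, and uses its memory to smooth its output. Binomial trade-offs like ours also occur in Griewank's checkpointing [7]. Section 4.4 uses the idea of signaling through the controlled state, which goes back to Witsenhausen [8].

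**Following a Random Path.** Lifshits and Setterqvist [9] and Kabluchko and Lifshits [10] study the least energy needed to stay close to a random path. They do not bound the number of states. Our controllers nest versions of the classical relay and play operators of hysteresis theory [11].

**Inequalities for Random Walks.** For one fee curve, our main inequality is a weighted Hardy inequality. We use Maz'ya's method of truncating at geometrically spaced levels [12], and Skorokhod's embedding [13] to pass to a simple random walk. The additional ingredients are an induction on the number of curves and a bound on the number of record fees.

## 3 System Model

### 3.1 Vault Dynamics

In posting interval $t$, the L2 charges a fee $F_t$ on a volume $\bar\Lambda$ and pays a cost $C_t$. Its balance follows $V_{t+1}=V_t+\bar\Lambda F_t-C_t$ and has target $V^*$. We make two assumptions.

- **(A1) Benchmark setting.** The volume is fixed, costs are reported immediately, and $V_0$ is deterministic.
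- **(A2) Log-concave costs.** The costs are i.i.d. with a known log-concave density.

Gaussian, uniform, and exponential costs satisfy (A2). Let $\bar C$ and $\sigma_C$ be the mean and standard deviation of the cost, and put

$$x_t=\frac{V^*-V_t}{\sigma_C},\qquad u_t=\frac{\bar\Lambda F_t-\bar C}{\sigma_C},\qquad w_t=\frac{C_t-\bar C}{\sigma_C}.$$

We call $x_t$ the *error* and $u_t$ the *fee*. Then

$$x_{t+1}=x_t-u_t+w_t,$$

where $w_t$ has mean zero, variance one, and a log-concave density $\varphi$.

Logarithms are to base two. The letters $c$ and $C$ denote positive constants that depend only on $\varphi$ and may change between occurrences.

### 3.2 Performance Metrics and Memory

**Definition 1 (Tracking and fee movement).**

$$\mathrm{ISE}=\limsup_{T\to\infty}\frac1T\sum_{t=1}^T\mathbb E\,x_t^2,\qquad \mathrm{QV}=\limsup_{T\to\infty}\frac1T\sum_{t=1}^T\mathbb E\,(u_t-u_{t-1})^2 .$$

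These are the normalized coordinates $X$ and $Y$ of [1].

**Definition 2 (States and curves).** An *$m$-state rule* has at most $m$ states, a fixed initial state, and Borel maps $\delta,f$ with

$$s_t=\delta(s_{t-1},x_t),\qquad u_t=f(s_t,x_t).$$

An *$m$-curve rule* has Borel functions $f_1,\dots,f_m$ and charges a fee from the *menu*

$$S(x_t)=\{f_1(x_t),\dots,f_m(x_t)\}.$$

Its choice may depend on the time, the whole past, and an independent random seed.

Every $m$-state rule is an $m$-curve rule. A one-state rule is *stateless*. We write $Y_m(X)$ for the infimum of QV over $m$-state rules with $\mathrm{ISE}\le X$.

**Unrestricted benchmark.** By [1], the optimal rules without a memory bound are

$$u_t=\pi u_{t-1}+a_\pi x_t,\qquad a_\pi=\frac{(1-\pi)^2}{1+\pi},\qquad 0<\pi<1. \tag{1}$$

The formulas in [1] give $\mathrm{QV}\sim\frac{27}{64}X^{-3}$ for these rules as their ISE $X$ grows. For proportional rules with small gain they give $\mathrm{QV}\sim\frac14X^{-2}$.

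## 4 Memory and Smoothness

### 4.1 The Finite-Memory Frontier

**Theorem 3 (Least fee movement with $m$ states).** Assume (A1)–(A2). There are $c,C,X_0>0$, depending only on $\varphi$, such that the following hold for $X\ge X_0$.

(a) If $1\le m\le\log X$, then

$$\frac{c}{X^2}\left(\frac{cm}{\log X}\right)^{m-1}\le Y_m(X)\le\frac{C}{X^2}\left(\frac{Cm}{\log X}\right)^{m-1}.$$

(b) If $\log X\le m\le X$, then

$$\frac{c}{X^{5/2}\sqrt m}\le Y_m(X)\le\frac{X^{C/\log(2m/\log X)}}{X^{5/2}\sqrt m}.$$

Both lower bounds hold for all $m$-curve rules with $\mathrm{ISE}\le X$. Both upper bounds are attained by $m$-state rules with $|u_t|\le C/\sqrt X$ at all times.

The lower bounds are proved in Appendices A and B, and the upper bounds in Appendix C. Substituting for $m$ gives the following regimes.

**Corollary 4.** Under (A1)–(A2), as $X\to\infty$:

| Number of states $m$ | $Y_m(X)$ |
|---|---|
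| fixed | $\Theta\big(X^{-2}(\log X)^{-(m-1)}\big)$ |
| $o(\log X)$ | $X^{-2+o(1)}$ |
| $\omega(\log X)$ and $X^{o(1)}$ | $X^{-5/2+o(1)}$ |
| $\lfloor X^\alpha\rfloor$, for fixed $0<\alpha\le1$ | $\Theta\big(X^{-(5+\alpha)/2}\big)$ |

Moreover, $Y_m(X)=O(X^{-3})$ if and only if $m=\Omega(X)$.

**A third exponent.** In [1], tracking error grows like $\mathrm{QV}^{-1/2}$ under proportional feedback and like $\mathrm{QV}^{-1/3}$ at the optimum. The third row lies between them, at $\mathrm{QV}^{-2/5+o(1)}$. It covers every memory size from $\log\log X+\omega(1)$ bits to $o(\log X)$ bits.

### 4.2 Limits of a Fee Menu

To keep the error near $\sqrt X$, a rule must move its fee by order $X^{-1/2}$ within order $X$ intervals. The next inequality limits how cheaply a small menu can do this.

**Theorem 5 (Menu inequality).** Let $(p_i)$ be a simple random walk from $0$ with respect to a filtration $(\mathcal G_i)$. Let $R\ge2$ be an integer, and let $N$ be a stopping time with $|p_i|<R$ for $i<N$. Give each site $x\in\mathbb Z$ a nonempty set $S(x)$ of at most $m$ reals, and let $g_i\in S(p_i)$ be adapted for $i<N$. Then

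$$\mathbb E\sum_{i<N}(g_i-g_0)^2\le C_0R^2\,\Gamma\;\mathbb E\sum_{0<i<N}(g_i-g_{i-1})^2,$$

where $C_0$ is an absolute constant, $\ell=\lceil\log 2R\rceil$, and

$$\Gamma=\min\left\{36^{m-1}\binom{\ell+m-1}{m-1},\ R\sqrt m\right\}.$$

*Proof idea.* For the first bound, we cut the fee axis into bands that are crossed using fewer menu entries, and apply induction. Removing the first entry costs a constant factor. Each further removal costs a harmonic sum of gambler's-ruin probabilities.

For the second bound, we run two independent copies and always advance the one whose highest fee so far is lower. The copies meet whenever they share a record, and they meet only $O(R)$ times on average. This limits the expected number of records to $O(R\sqrt m)$. See Appendix A for the full proof.

### 4.3 Finite-State Controllers: Ramp, Play, and Timer

Our controllers are built from *switches*. A switch moves its output from $0$ to $1$ as the error crosses an interval. Its cost is the expected sum of squared output changes during a crossing.

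**Ramp: the stateless switch.** Linear interpolation has constant cost at every width.

**Series: divide the change among scales.** Place $J$ switches of geometrically decreasing width next to each other, and give each a share $1/J$ of the output. Each is crossed $O(1)$ times on average before the error first reaches the narrow end. The cost in that direction falls by order $J$, with no new states.

**Play: retain the progress made.** One more state selects a series when the output is rising and its mirror image when it is falling. Both directions are then cheap. Alternating this step with the series construction gives part (a) of Theorem 3. More generally, $K$ new states divide the cost by order $K$ and multiply the width by order $K$.

**Timer: spread a change over time.** A counter with order $h^2$ states makes the change in about $h^2$ small steps, while the error moves by about $h$. Applying the play construction repeatedly to a timer, or to a ramp when $m$ is small, gives part (b).

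### 4.4 The Role of the Cost Density

The frontier of [1] depends on i.i.d. cost deviations only through their variance. Our lower bounds need more, because a rule may be able to store information in the balance itself.

**Observation 6 (The vault as memory).** Replace (A2) by i.i.d. integer-valued $w_t$ with mean zero and variance one. For each $\pi\in(0,1)$, stateless rules come arbitrarily close to both the ISE and the QV of (1).

*Proof.* Let $\zeta=1/n$ and fix an injection $\kappa:\zeta\mathbb Z\to[0,\zeta)$. On reading $x$, decode $y'=\kappa^{-1}(x\bmod\zeta)$, taking $y'=0$ if this is undefined. Round $\pi y'+a_\pi x$ down to $y\in\zeta\mathbb Z$. Charge the unique $u\in[y,y+\zeta)$ with $x-u\equiv\kappa(y)\pmod\zeta$.

The disturbance preserves this residue, so the next reading decodes to $y$. Hence $|u_t-\pi u_{t-1}-a_\pi x_t|\le2\zeta$ for $t\ge1$. The closed loop of (1) is stable [1], so the two trajectories differ by $O_\pi(\zeta)$ plus a decaying transient. Let $n\to\infty$. ∎

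## 5 Discussion

**Design guidance.** Under (A1)–(A2), two conclusions hold for large tracking budgets.

1. *A fixed number of fee schedules cannot replace the previous fee.* Their shapes and switching logic can gain only powers of $\log X$ over proportional feedback. Rule (1) gains order $X$.
2. *Near the frontier, precision has a definite price.* In the polynomial regime, removing $b$ bits multiplies the least QV by order $2^{b/2}$.

Our constructions stay close to the break-even fee. For large $X$, they respect any fixed floor below it and any fixed cap above it.

**Limitations and open problems.** The results are asymptotic and the constants are large. We have not evaluated the constructions on historical prices, whose persistence violates (A2). The bounds in Theorem 3(a) differ by a factor exponential in $m$, so the exact exponent at $m=\theta\log X$, for constant $\theta$, remains open. So does the subpolynomial factor in the third row of Corollary 4.

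## 6 Conclusion

We bounded the trade-off between tracking, fee movement, and memory for a vault with fixed demand and i.i.d. log-concave costs. Proportional feedback is optimal up to a constant among stateless rules. Each of a fixed number of added states gains a logarithm. Reaching the frontier of Pavloff and Oshitani up to a constant requires order $X$ states, and that many suffice.

**Use of AI tools.** This paper was written by a language model. Its proofs have not been formally verified.

## Appendix A. Proof of Theorem 5

Condition on $\mathcal G_0$ and translate the menus, so that $N\ge1$ and $g_0=0$. The expected exit time of the walk from $(-R,R)$ gives

$$\mathbb E[N-i\mid\mathcal G_i]\le R^2\quad\text{on }\{i<N\}. \tag{2}$$

**Energy, crossings, and passages.** A *band* is a bounded open interval $B=(\alpha,\beta)$. Let $[y]_B$ be the point of $[\alpha,\beta]$ nearest to $y$. For an interval $U$ of sites, put

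$$\mathcal E(B,U)=\mathbb E\sum_{0<i<N}\big([g_i]_B-[g_{i-1}]_B\big)^2\,\mathbf 1\{p_{i-1},p_i\in U\}.$$

This energy is superadditive over disjoint sub-bands, and over subintervals with no common edge.

A *crossing* of $B$ is a time interval $[i,j]$, with $j<N$, such that $g_i\le\alpha$, $g_j\ge\beta$, and $g_l\in B$ for $i<l<j$. Its *rank* is the maximum of $|S(p_l)\cap B|$ over $i<l<j$, or zero if $j=i+1$. Let $\nu_k(B,U)$ be the expected number of crossings of rank at most $k$ with $p_i,\dots,p_j\in U$.

A *passage* from site $a$ to site $b$ is a time interval, ending before $N$, in which the walk starts at $a$, ends at $b$, and otherwise stays strictly between them.

**Lemma 7 (Splitting a band).** Let $T(x)$ be nonempty finite sets for the sites $a\le x\le b$, with $\max T(a)\le\alpha<\beta\le\min T(b)$. There are levels $\alpha=y_0<\dots<y_J=\beta$ and sites $a\le a_j<b_j\le b$, for $0\le j<J$, such that with $B_j=(y_j,y_{j+1})$:

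1. $\max T(a_j)\le y_j$ and $\min T(b_j)\ge y_{j+1}$;
2. $T(x)\not\subseteq B_j$ for $a_j<x<b_j$;
3. each edge lies in at most two of the intervals $[a_j,b_j]$.

*Proof.* Given $y_j<\beta$, let $a_j$ be the last site with $\max T(a_j)\le y_j$. Among the sites $x>a_j$ with $\min T(x)>y_j$, which include $b$, let $z_j$ minimize $\max T(x)$. Put $y_{j+1}=\min\{\beta,\max T(z_j)\}$. Let $b_j$ be the first site after $a_j$ with $\min T(b_j)\ge y_{j+1}$.

The levels increase strictly within a finite set, so the procedure ends. Properties 1 and 2 hold by construction. If $j+2<J$, then $y_{j+2}=\max T(z_{j+1})$, so $z_{j+1}\le a_{j+2}$. Also $z_{j+1}>a_{j+1}\ge a_j$ and $\min T(z_{j+1})>y_{j+1}$, so $b_j\le z_{j+1}$. Thus intervals whose indices have the same parity share no edge. ∎

Put $G(k,s)=36^k\binom{s+k}{k}$. For $k\ge1$,

$$4\sum_{r=0}^sG(k-1,r)=G(k,s)/9. \tag{3}$$

**Lemma 8 (Cost of a crossing).** If $U$ has length at most $2^s$, then

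$$|B|^2\,\nu_k(B,U)\le G(k,s)\,\mathcal E(B,U).$$

*Proof.* A crossing of rank zero is a single step and contributes $|B|^2$ to the energy. Now let $k\ge1$ and assume the lemma for $k-1$.

Let $B^-,B^0,B^+$ be the lower, middle, and upper open thirds of $B$. Call a site *low* if $S(x)\cap B$ has exactly $k$ elements, all in $B^-$. Define *high* in the same way with $B^+$. A low site and a high site are *neighbors* if no low or high site lies between them. Call time $i$ *active* if $g_i\in B$ and $|S(p_i)\cap B|\le k$. Let $n(a,b)$ be the expected number of passages from $a$ to $b$ in which every time is active.

A crossing of $B$ of rank at most $k$ begins with a crossing of $B^-$ and ends with one of $B^+$. If both have rank $k$, the walk is at a low site and later at a high site during its interior times. It therefore makes an active passage from a low site to a high neighbor. Hence

$$\nu_k(B,U)\le\nu_{k-1}(B^-,U)+\nu_{k-1}(B^+,U)+\sum_{(a,b)}n(a,b), \tag{4}$$

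where the sum runs over low sites $a\in U$ and their high neighbors $b\in U$. The intervals spanned by these pairs share no edge.

Fix a pair with $n(a,b)>0$, and assume $a<b$ by reflection. The sets $T(x)=S(x)\cap B$ then have between $1$ and $k$ elements on $[a,b]$. Apply Lemma 7 to these sets and the band $B^0$. By properties 1 and 2, each active passage from $a_j$ to $b_j$ contains a crossing of $B_j$ of rank at most $k-1$ that stays in $[a_j,b_j]$. With $s_j=\lceil\log(b-a_j)\rceil\le s$, induction gives

$$|B_j|^2\,n(a_j,b_j)\le G(k-1,s_j)\,\mathcal E(B_j,[a,b]).$$

Each active passage from $a$ to $b$ contains an active passage from $a_j$ to $b_j$ after which the walk hits $b$ before $a_j$. Whether an active passage ends at time $i$ is determined by $\mathcal G_i$. Gambler's ruin therefore gives

$$n(a,b)\le\frac{b_j-a_j}{b-a_j}\,n(a_j,b_j).$$

Consequently,

$$|B_j|^2\,n(a,b)\le\omega_j\,\mathcal E(B_j,[a,b]),\qquad \omega_j=\frac{b_j-a_j}{b-a_j}\,G(k-1,s_j).$$

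The intervals with $s_j=r$ lie in $[b-2^r,b]$, so their total length is at most $2^{r+1}$ by property 3. They also have $b-a_j>2^{r-1}$. Thus $\sum_j\omega_j\le G(k,s)/9$ by (3). Since $\sum_j|B_j|=|B|/3$, Cauchy–Schwarz gives

$$(|B|/3)^2\,n(a,b)\le\tfrac19G(k,s)\,\mathcal E(B^0,[a,b]).$$

Insert this in (4). Bound the first two terms there by induction, using $G(k-1,s)\le G(k,s)/9$. Superadditivity finishes the proof. ∎

**The binomial bound.** Write $G=G(m-1,\ell)$ and $U=[-R,R]$. Fix $\lambda>0$ and put

$$B=(\lambda,4\lambda),\qquad \Theta=\mathbb E\,\#\{i<N:g_i\ge4\lambda\}.$$

Use the preceding definitions with $k=m$. The whole menu of a low site now lies in $B^-$, and that of a high site in $B^+$.

If $g_i\ge4\lambda$, a crossing of $B$ has ended by time $i$. So has either a crossing of $B^-$ or $B^+$ of rank at most $m-1$, or a passage from a low site to a high neighbor. By (2),

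$$\Theta\le R^2\nu_{m-1}(B^-,U)+R^2\nu_{m-1}(B^+,U)+\sum_{(a,b)}\Theta(a,b). \tag{5}$$

Here $\Theta(a,b)$ is the expected number of times $i<N$ by which some passage from $a$ to $b$ has ended.

Fix a pair, again with $a<b$. Apply Lemma 7 to $B^0$ and the full menus $T=S$. Let $n_j$ be the expected number of all passages from $a_j$ to $b_j$. Each contains a crossing of $B_j$ of rank at most $m-1$, so Lemma 8 gives $|B_j|^2n_j\le G\,\mathcal E(B_j,[a,b])$.

From $b_j$, the walk hits $\{a_j,R\}$ in expected time at most $2R(b_j-a_j)$. The same bound holds for hitting $\{-R,b_j\}$ from $a_j$. Thus the expected time from the end of one passage until the end of the next, or until $N$, is at most $4R(b_j-a_j)$. It follows that

$$\Theta(a,b)\le4R(b_j-a_j)\,n_j\quad\text{for every }j.$$

Since $\sum_j(b_j-a_j)\le4R$, Cauchy–Schwarz yields $\lambda^2\Theta(a,b)\le16R^2G\,\mathcal E(B^0,[a,b])$. With (5) and Lemma 8, this gives

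$$\lambda^2\Theta\le16R^2G\,\mathcal E(B,U).$$

Sum over $\lambda\in\{4^j:j\in\mathbb Z\}$. The bands are disjoint, and $y_+^2\le256\sum_\lambda\lambda^2\mathbf 1\{y\ge4\lambda\}$. Repeating the argument for $-g$ proves the first bound.

**The record bound.** Call $i<N$ a *record* if $g_i>g_l$ for all $l<i$, and call $(p_i,g_i)$ its *node*. Put $H=2R\sqrt m$. We claim that, conditionally on the past at any record, the expected number of records from that one onward is at most $H$.

Let $q(z)$ be the conditional probability that $z$ is the node of such a record. Run two independent copies of the conditional process. At each move, among the copies that have not reached their time $N$, advance one with the smallest running maximum of $g$.

Suppose both copies have a record at $z$. The first to arrive waits there, because the other has a strictly smaller maximum until it also arrives. The next move then starts with both walks at the same site. Different common records give different moves.

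The difference $D$ of the two positions is a stopped simple random walk with $|D|\le2R$. The process $|D|$ minus the number of moves made from $D=0$ is a martingale. Hence $\sum_zq(z)^2\le2R$. There are at most $2Rm$ nodes, so $\sum_zq(z)\le H$, as claimed.

Let $d_1,d_2,\dots$ be the increases of the running maximum, and let $K_j$ count the increases from the $j$th onward. Given the past at the $j$th increase, $K_j$ has mean at most $H$. Its second moment is at most $2H^2$, because $K_j^2\le2\sum_{l\ge j}K_l$. The $K_j$ are distinct positive integers, so $\sum_j(H+K_j)^{-2}\le1/H$. By Cauchy–Schwarz,

$$\mathbb E\Big(\sum_jd_j\Big)^2\le\frac1H\,\mathbb E\sum_j(H+K_j)^2d_j^2\le5H\,\mathbb E\sum_{0<i<N}(g_i-g_{i-1})^2.$$

Finally, let $M_i=\max_{l\le i}g_l$. By (2),

$$\mathbb E\sum_{i<N}(g_i)_+^2\le\mathbb E\sum_{0<i<N}(M_i^2-M_{i-1}^2)(N-i)\le R^2\,\mathbb E\Big(\sum_jd_j\Big)^2.$$

The same argument for $-g$ completes the proof of Theorem 5. ∎

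## Appendix B. Lower Bounds in Theorem 3

Multiplying $x,u,w$ by two changes only constants. In this appendix $w$ therefore has variance four. Since it has a density, $\mathbb P(|w|>2)>0$.

Fix an $m$-curve rule with $\mathrm{ISE}\le X$ and $\mathrm{QV}<Y<\infty$. Let $\mathcal F_t$ be generated by the seed and $w_0,\dots,w_{t-1}$. Put $v_t=u_t-u_{t-1}$ and $e_t=\mathbb E[v_{t+1}^2\mid\mathcal F_t]$. We regard $e_t$ as the function of the history obtained by integrating against $\varphi$.

**Step 1: the fee must leave zero.** Let $n=\lceil C_1X\rceil$ and $\varepsilon=C_1nY$, with $C_1$ a large constant. Averaging over starting times gives an $s$ with

$$\sum_{j=0}^2\mathbb E\,x_{s+jn}^2\le9X,\qquad \sum_{t=s}^{s+2n-1}\mathbb E\,e_t\le6nY.$$

By the central limit theorem and Markov's inequality, the following hold together with probability at least $1/25$:

- the disturbances sum to at most $-\sqrt n$ over $[s,s+n)$, and to at least $\sqrt n$ over $[s+n,s+2n)$;
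- $|x_{s+jn}|\le\sqrt n/4$ for $j=0,1,2$;
- $\sum_{t=s}^{s+2n-1}(e_t+v_{t+1}^2)\le\varepsilon$.

Indeed, the probability of the first event tends to about $0.095$, and the other two fail with probability $O(1/C_1)$.

On the intersection, some fee in the first window is negative. The fees in the second window sum to at least $\sqrt n/2$, so the squares of the positive ones sum to at least $1/4$. Let $t_0$ be the first $t>s$ with $u_{t-1}<0\le u_t$. All these positive fees occur at or after $t_0$, and $u_{t_0}^2\le v_{t_0}^2\le\varepsilon$.

Condition on a suitable history up to $t_0$ and restart the clock there. We then have $u_0^2\le\varepsilon$. With probability at least $1/25$, some $t<2n$ satisfies $\sum_{r\le t}u_r^2\ge1/4$ and $\sum_{r\le t}e_r\le\varepsilon$.

Let $\eta\le1/2$ be a small constant depending only on $\varphi$. Let $\sigma$ be the first $t$ such that $\sum_{r\le t}u_r^2\ge\eta^2$, or $\sum_{r\le t}e_r>\varepsilon$, or $t=2n$. Then

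$$\sum_{t<\sigma}u_t^2<\eta^2,\qquad\sum_{t<\sigma}e_t\le\varepsilon,$$

and the event $\mathcal A=\{\sum_{t\le\sigma}u_t^2\ge\eta^2\}$ has probability at least $1/25$.

**Step 2: remove the drift.** The bounded function

$$\chi(y)=\frac{\mathbf 1\{y>0\}-\mathbb P(w>0)}{\mathbb E\,w_+}$$

satisfies $\mathbb E\chi(w)=0$ and $\mathbb E[w\chi(w)]=1$. Take $\eta\|\chi\|_\infty\le1/2$. Define a measure $\mathbb Q$ by giving $w_t$ the conditional density $(1+u_t\chi)\varphi$ for $t<\sigma$.

Each likelihood-ratio factor has conditional second moment $1+u_t^2\,\mathbb E\chi(w)^2$. The full likelihood ratio therefore has second moment at most $\exp(\eta^2\|\chi\|_\infty^2)$. For small $\eta$, Cauchy–Schwarz gives $\mathbb Q(\mathcal A)\ge1/50$. All expectations from here on are under $\mathbb Q$.

For $t<\sigma$, the step $x_{t+1}-x_t$ now has conditional mean zero. Its conditional density $\psi_t(z)$ lies between $\frac12\varphi(z+u_t)$ and $\frac32\varphi(z+u_t)$. Since $u_{t+1}\in S(x_{t+1})$,

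$$\mathbb E\sum_{t<\sigma}\int\operatorname{dist}\big(u_t,S(x_t+z)\big)^2\psi_t(z)\,dz\le\mathbb E\sum_{t<\sigma}v_{t+1}^2\le2\varepsilon. \tag{6}$$

For small $\eta$, both $\int z_+\psi_t$ and $\int_{|z|>2}\psi_t$ are at least $c$, and $\int z^2\psi_t\le C$. We may also assume $\varphi(\pm\eta)>0$. For $y\ge0$, log-concavity makes $\varphi(d+y)/\varphi(d)$ nonincreasing in $d$ where $\varphi(d)>0$. Comparing with $d=-\eta$ gives

$$\int_0^\infty(1+y)^2\psi_t(d+y)\,dy\le C\psi_t(d)\qquad(d\ge0). \tag{7}$$

The mirror inequality holds for the left tail.

**Step 3: embed a simple random walk.** We use Skorokhod's embedding in the following form [13]. Let $\psi$ be a mean-zero density of finite variance. Draw $a,b>0$ with joint density

$$\frac{(a+b)\,\psi(-a)\,\psi(b)}{\int z_+\psi(z)\,dz}.$$

An independent Brownian motion from zero, stopped on leaving $(-a,b)$, then has density $\psi$. The stopping time has mean $\int z^2\psi$.

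Apply this successively to realize $x_t=W(\theta_t)$ for $t\le\sigma$, where $W$ is a Brownian motion from $x_0$. Then $\mathbb E\,\theta_\sigma\le Cn$. We call $[\theta_t,\theta_{t+1})$ *step $t$*.

Let $\xi$ be uniform on $[0,1)$ and independent of everything else. Let $T_0$ be the first time $W$ hits the lattice $\xi+\mathbb Z$, and let $T_{i+1}$ be the first time after $T_i$ that it hits a different lattice point. Call these times *visits*. The points $p_i=W(T_i)$ form a simple random walk. This remains true in the filtration that includes $\xi$, all auxiliary randomness of the embedding, and $W$ up to $T_i$.

We need two facts about a step $t<\sigma$, conditionally on $\xi$ and the earlier steps.

*(i) The step contains a visit with probability at least $c$.* A displacement greater than two forces one.

*(ii) The expected number of its visits to a lattice point $x_t+d$ is at most $C\psi_t(d)$.* By symmetry let $d>0$; the case $d=0$ has probability zero. Given $(a,b)$, the point is not reached if $b<d$. Otherwise it is reached with probability $a/(a+d)$. From there, with probability at least $1/(2(1+b-d))$, the motion reaches $x_t+b$ before its next visit to that point. The expected number of visits is thus at most $2(1+b-d)\,a/(a+d)$. Now

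$$(a+b)\frac{a}{a+d}\le a+(b-d)\le(1+a)(1+b-d).$$

Integrating over $(a,b)$ and using (7) proves (ii).

**Step 4: round the fee to the lattice menus.** Let $R=\lceil C_2\sqrt n\rceil$, with $C_2$ a large constant. Let $N$ be the first $i$ with $T_i\ge\theta_\sigma$ or $|p_i-p_0|=R$. For $i<N$, let $t(i)$ be the step containing $T_i$. Let $g_i$ be the element of $S(p_i)$ nearest to $u_{t(i)}$, taking the smaller one in a tie.

The shift $\xi$ is independent of the errors, the fees, and $\sigma$. Summing (ii) over the lattice and averaging over $\xi$ therefore produces the integral in (6). Hence

$$\mathbb E\sum_{i<N}(g_i-u_{t(i)})^2\le C\varepsilon. \tag{8}$$

Let $D_t$ count the consecutive steps $t,t+1,\dots$ before $\sigma$ that contain no visit. By (i), the conditional mean of $(1+D_t)^2$ at the start of step $t$ is at most $C$. Set $t(-1)=0$. For $t(i-1)<t\le t(i)$ we have $D_t=t(i)-t$, so Cauchy–Schwarz gives

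$$(u_{t(i)}-u_{t(i-1)})^2\le2\sum_{t(i-1)<t\le t(i)}(1+D_t)^2v_t^2.$$

The value $v_t$ is known at the start of step $t$. Using (6), (8), and $u_0^2\le\varepsilon$, we obtain

$$\mathbb E\Big[g_0^2\,\mathbf 1\{N>0\}+\sum_{0<i<N}(g_i-g_{i-1})^2\Big]\le C\varepsilon.$$

Apply Theorem 5 conditionally on the past at $T_0$. Together with (2) and (8), it gives

$$\mathbb E\sum_{i<N}u_{t(i)}^2\le CR^2\Gamma\varepsilon. \tag{9}$$

**Step 5: compare the two estimates.** Let $\sigma'$ be the first $t\le\sigma$ such that $W$ has reached distance $R-4$ from $x_0$ by time $\theta_t$. Put $\sigma'=\sigma$ if there is none. Doob's inequality gives

$$\mathbb Q(\sigma'<\sigma)\le\frac{Cn}{(R-4)^2}\le\frac1{100}.$$

Since $\mathbb Q(\mathcal A)\ge1/50$, we have $\mathbb E\sum_{t\le\sigma'}u_t^2\ge\eta^2/100$.

For $t<\sigma'$, the first visit in step $t$, if there is one, lies within distance two of $x_t$. As $|p_0-x_0|\le1$, its index is less than $N$. By (i) and (9),

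$$\mathbb E\sum_{t<\sigma'}u_t^2\le CR^2\Gamma\varepsilon.$$

The term $t=\sigma'$ can be included by using $u_{t+1}^2\le2u_t^2+2v_{t+1}^2$, (6), and $u_0^2\le\varepsilon$. Thus $\eta^2/100\le CR^2\Gamma\varepsilon$, which means

$$Y\ge\frac{c}{X^2\,\Gamma}.$$

Here $R\le C\sqrt X$, so $\Gamma\le C\sqrt{mX}$. This proves the lower bound in (b). For $m=1$ we have $\Gamma=1$. For $2\le m\le\log X$,

$$\Gamma\le\left(\frac{36e(\ell+m)}{m-1}\right)^{m-1}\le\left(\frac{C\log X}{m}\right)^{m-1},$$

which proves the lower bound in (a). ∎

## Appendix C. Upper Bounds in Theorem 3

**Test inputs and legs.** Fix integers $6\le\Delta\le L$. A *test input* is an adapted sequence $(x_t)$ whose increments $z_t$ satisfy

$$|z_t|\le\Delta,\qquad\big|\mathbb E[z_t\mid\text{past}]\big|\le\frac1{50L},\qquad\frac12\le\mathbb E[z_t^2\mid\text{past}]\le2.$$

This class is closed under reflection and under restarting at a stopping time.

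An *up-leg* of $[a,b]$ starts at or below $a$ and ends at the next reading at or above $b$. A *down-leg* is the reverse. An input starting at or below $a$ is divided into alternating legs, the last of which may be infinite.

**Lemma 9 (Exit estimates).** Let $\Delta\le r\le3L$. A test input started at $x\in(a,a+r)$ leaves this interval in expected time at most $12r^2$. It leaves upward with probability at least $(x-a)/(6r)$.

If $a+\Delta\le b\le b'\le a+L$ and the input starts at or below $a$, the expected number of legs of $[a,b]$ begun before it reaches $[b',\infty)$ is at most $13(b'-a)/(b-a)$.

*Proof.* Before the exit, $(x_t-a)^2$ has drift at least $1/2-6/50>1/3$. It is at most $4r^2$ up to and including the exit, which gives the time bound. Consequently,

$$(x_t-a)+\frac{(x_t-a)^2}{3L}$$

is a submartingale until the exit. It is nonpositive at a downward exit and at most $6r$ at an upward one. This gives the probability bound. Each down-leg of $[a,b]$ therefore reaches $[b',\infty)$ with conditional probability at least $(b-a)/(6(b'-a))$, and the last claim follows. ∎

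**Switches.** A *switch* on $[a,b]$, of width $b-a\in[\Delta,L]$, is a finite-state machine as in Definition 2 with output in $[0,1]$. It has two distinguished states $\bot$ and $\top$, possibly equal. Every reading at or below $a$ gives state $\bot$ and output $0$. Every reading at or above $b$ gives state $\top$ and output $1$.

Its *rising cost* is the supremum, over test inputs, of the expected sum of squared output changes during an up-leg. Its *falling cost* is defined with down-legs, and its *cost* is the larger of the two. The *mirror image* reflects the input and replaces the output $g$ by $1-g$. This exchanges the two costs.

**Lemma 10 (Ramp).** For every width $h\in[\Delta,L]$, there is a one-state switch of cost at most $C$.

*Proof.* Interpolate linearly on $[0,h]$. During an up-leg, the output can change only in steps that start in $(-h,h)$. Each such step costs at most $2/h^2$ in expectation. From there, the input leaves $(-2h,h)$ in expected time at most $108h^2$, and leaves upward with probability at least $1/18$. The expected number of these steps is therefore $O(h^2)$. Down-legs are symmetric. ∎

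**Lemma 11 (Series).** Take $k$-state switches with costs at most $e_1,\dots,e_J$ and widths $h_1,\dots,h_J$. Assume $h_{i+1}=h_i/8$, $h_J\ge8\Delta$, and $2h_1\le L$. There is a $k$-state switch of width at most $2h_1$ and rising cost at most $C/\sum_ie_i^{-1}$.

*Proof.* Place the switches from left to right with gaps $2\Delta$. Output the average of their outputs with weights $d_i=e_i^{-1}/\sum_le_l^{-1}$.

Label the states so that $\top$ of each switch has the same label as $\bot$ of the next. At each reading, update only the nearest switch, and count those to its left as $1$ and those to its right as $0$. When the nearest switch changes on a test input, both readings lie in the closed gap between the two switches. The stored label is then correct for both, so $k$ states suffice.

The left end of switch $i$ is within $2h_i$ of the right end of the series. By Lemma 9, it begins at most $26$ legs in expectation during an up-leg of the series. Only one output changes in any step. The rising cost is thus at most $26\sum_id_i^2e_i=26/\sum_ie_i^{-1}$. ∎

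**Lemma 12 (Play).** Take a $k$-state switch of width $\rho$ and rising cost at most $e$. If $K\ge1$ and $2K(\rho+2\Delta)\le h\le L$, there is a $(k+K)$-state switch of width $h$ and cost at most $Ce/K$.

*Proof.* In $[0,h]$, place intervals $D_1,\dots,D_K,U_1,\dots,U_K$ of width $\rho$, in this order, starting at $0$ and ending at $h$. Give every gap length $2\Delta$, except for a longer middle gap.

The machine has a level $j\in\{0,\dots,K\}$. At level $j$, it runs a copy of the given switch on $U_{j+1}$, with output $g^+$, and a mirror copy on $D_j$, with output $g^-$. Put $g^+=0$ if $j=K$, and $g^-=1$ if $j=0$. The output is

$$\frac{j+g^+-(1-g^-)}{K}.$$

The level rises by one at a reading at or above $\max U_{j+1}$. It falls by one at a reading at or below $\min D_j$.

Call the state that a copy takes on readings between $D_j$ and $U_{j+1}$ its *rest state*. On a test input, each level is entered with both of its copies at rest. At that moment, the old and new levels give the same output.

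At most one copy is away from rest, and the reading is then inside its interval. The next reading is closer to that interval than to any other, so it identifies both the copy and the level. We therefore store the level when both copies are at rest, and otherwise only the state of the copy that is not. This takes $(K+1)+(k-1)$ states. Readings at or below $0$ force level $0$, and readings at or above $h$ force level $K$, consistently with the description on test inputs. Transitions and outputs not yet specified are chosen arbitrarily.

A stay at one level lies within one up-leg of the first copy and one down-leg of the mirror copy. Its expected cost is at most $2e/K^2$. The number of moves between levels $j-1$ and $j$ is at most the number of completed legs of $[\min D_j,\max U_j]$. This interval has length at least $h/2$. By Lemma 9, an up-leg of $[0,h]$ contains at most $1+26K$ stays in expectation. This bounds the rising cost, and the falling cost follows by symmetry. ∎

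**Lemma 13 (Timer).** For every integer $h$ with $\Delta^2\le h\le L/3$, there is a switch of width $3h$, with at most $20h^2$ states and cost at most $C/h^2$.

*Proof.* Work on $[0,3h]$ and put $M=9h^2$. The state consists of a mode and the output $g\in\{0,1/M,\dots,1\}$. A reading $x\ge2h$ sets the mode to *up*, and a reading $x\le h$ sets it to *down*. Other readings leave it unchanged.

The output is updated next. In mode up, let $r=3h-x$. If $r\le2\Delta$, force $g=1$. Otherwise add $\lceil M/r^2\rceil/M\in[r^{-2},2r^{-2}]$ to $g$, capping at $1$. Mode down is the mirror image.

The phases of constant mode are the legs of $[h,2h]$. An up-leg of $[0,3h]$ contains at most $26$ of them in expectation, and the first costs nothing. By symmetry, it suffices to bound the cost of an up phase that begins with a change of mode.

Let this phase start at time $0$, so $r_0\ge h-\Delta\ge h/2$. Let $\tau$ be the first time at which $g=1$ or the mode is down. For $t<\tau$ we have $2\Delta<r_t<2h$, and hence $r_{t+1}\ge r_t/2$. Taylor's formula gives an absolute constant $\Lambda$ with

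$$\mathbb E[r_{t+1}^{-4}\mid\text{past}]\le r_t^{-4}(1+\Lambda r_t^{-2}).$$

Thus $r_t^{-4}\exp(-\Lambda\sum_{s<t}r_s^{-2})$ is a supermartingale up to $\tau$. The sum in the exponent is less than one for $t\le\tau$, because $g$ has not reached $1$ before $\tau$. With $r_*=\min_{t\le\tau}r_t$, the maximal inequality gives

$$\mathbb P(r_*\le r)\le C(r/h)^4,\qquad\text{and hence}\qquad\mathbb E\,r_*^{-2}\le C/h^2.$$

The unforced increments are at most $2r_*^{-2}$ each and sum to at most one. Their expected cost is therefore at most $C/h^2$. A nonzero forced increment has probability at most $C(\Delta/h)^4\le C/h^2$, and costs at most one. ∎

**Lemma 14 (Closing the loop).** Suppose $L$ is large and $\mathbb P(|w|>\Delta-1)\le L^{-10}$. Let $g_t$ be the output of a switch on $[0,L]$ of cost at most $e$. The fee rule $u_t=(2g_t-1)/(100L)$ has

$$\mathrm{ISE}\le CL^2,\qquad\mathrm{QV}\le C(e+L^{-2})L^{-4}.$$

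*Proof.* Put $\mu=1/(100L)$. The fee equals $\mu$ for $x_t\ge L$ and $-\mu$ for $x_t\le0$. Hence $x_t|x_t|u_t\ge\mu x_t^2-2\mu L^2$. The inequality

$$|x+z|^3\le|x|^3+3x|x|z+3|x|z^2+|z|^3$$

then gives

$$\mathbb E\big[|x_{t+1}|^3-|x_t|^3\mid\text{past}\big]\le-3\mu x_t^2+6\mu L^2+6|x_t|+C\le-2\mu x_t^2+CL.$$

Summing over $t$ proves the ISE bound.

For QV, consider any window of $L^6$ steps and condition on its start. Replace each $w_t$ in the window by $w_t\mathbf 1\{|w_t|\le\Delta-1\}$. This changes the first two moments by $O(L^{-5})$, so the resulting error sequence is a test input. It agrees with the true sequence except with probability $L^{-4}$. The exceptional event contributes at most $L^2$ to the expected sum of squared output changes.

The steps until the first reading outside $(0,L)$ contribute $O(L^2)$, by Lemma 9. Each later leg contributes at most $e$ in conditional expectation. To count the legs, cut the window into $L^4$ blocks of length $L^2$. A leg lying wholly in one block moves the martingale part of the input by at least $L/2$. The squares of these movements sum to at most $2L^2$ in expectation. So at most nine legs begin in each block in expectation.

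The total for the window is $O(L^2+L^4e)$. Divide by $L^6$ and multiply by $4\mu^2$. ∎

**Choice of scale.** A log-concave density has exponential tails. We can therefore take $\Delta=\lceil C_3\log X\rceil$ with $\mathbb P(|w|>\Delta-1)\le X^{-5}$. Let $L_0=\lfloor c_3\sqrt X\rfloor$, where $c_3\le1$ is small enough that Lemma 14 gives $\mathrm{ISE}\le X$ for $L\le L_0$. We will use $L_0/8\le L\le L_0$, so $|u_t|\le C/\sqrt X$.

**Part (a).** Let $j$ be the largest integer with $8^j\Delta\le L_0$, and set $L=8^j\Delta$. For large $X$, we have $j\ge(\log X)/7$.

For $1\le k\le i\le j$, we claim there is a $k$-state switch of width $8^i\Delta$ and cost at most $C^k/\binom{i-1}{k-1}$. Lemma 10 gives the case $k=1$. For the induction step, take $i<j$ and put the $k$-state switches of widths $8^i\Delta,\dots,8^k\Delta$ in series. Then apply Lemma 12 with $K=1$ and $h=8^{i+1}\Delta$. The identity

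$$\sum_{l=k}^i\binom{l-1}{k-1}=\binom ik$$

gives the claim for $(k+1,i+1)$.

If $m\le j$, apply Lemma 14 to the switch with $k=m$ and $i=j$. Since

$$(j/m)^{m-1}\le\binom{j-1}{m-1}\le L,$$

the upper bound follows. If $j<m\le\log X$, then $7m/\log X\ge1$, and the one-state rule already satisfies the bound.

**Part (b).** If $m<2\log X$, the numerator of the claimed bound is at least $X^{C/2}$, so the one-state rule again suffices. Otherwise set

$$L=L_0,\qquad K=\left\lfloor\frac{m}{2\log X}\right\rfloor,\qquad h=\left\lfloor\frac{c_3\sqrt m}{20}\right\rfloor,\qquad\beta=\log\frac{2m}{\log X}.$$

If $h\ge\Delta^2$, start with the timer of width $3h$ and put $A=1$. Otherwise $m\le C\Delta^4$; start with a ramp of width $\Delta$ and put $A=\Delta^3$. In both cases the initial switch has at most $m/2$ states and width at most $L/6$. The product of its width and its cost is at most $CA/\sqrt m$.

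While the current width $\rho$ is at most $L/6$, apply Lemma 12 with

$$K'=\min\{K,\lfloor L/(6\rho)\rfloor\}$$

and new width $6K'\rho$. In the last round, use width $L$ instead, which is at most six times larger. Each round multiplies our bound on width times cost by at most a constant.

A round with $K'<K$ is the last one. The number $d$ of rounds therefore satisfies

$$d\le1+\frac{\log L}{\log6K}\le\min\left\{\log X,\ \frac{C\log X}{\beta}\right\}.$$

The final switch has at most $m/2+dK\le m$ states. Its cost is at most $C^{d+1}A/(L\sqrt m)$.

Since $\beta\le\log X$, we have $C^{d+1}\le X^{C/\beta}$ after enlarging the constant. If $A=\Delta^3$, then $\beta=O(\log\log X)$, so $A\le X^{1/\beta}$ for large $X$. Finally, $m\le X$ implies $L^{-2}\le C/(L\sqrt m)$. Lemma 14 now gives

$$\mathrm{QV}\le\frac{X^{C/\beta}}{X^{5/2}\sqrt m},$$

which completes the proof of Theorem 3. ∎
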